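# A Sharp Exponential Width Threshold for Training Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frei, Cao and Gu proved that gradient descent trains deep ReLU residual networks at a width logarithmic in the depth $L$, provided the residual branches are scaled by $\theta=O(1/L)$. We determine the width requirement at larger scales, when a fixed multiplier keeps the final activations of unit size. For small $\theta$ and small step sizes it is $\exp((2/\sqrt\pi+o(1))\theta L)$, up to factors polylogarithmic in $L$. Below this threshold, gradient descent never fits a sample supported on two orthogonal inputs, however long it runs: it permanently switches off the whole first layer on one of them. Above the threshold, it fits every sample satisfying the margin assumption of Frei et al. Thus polylogarithmic width suffices exactly when $\theta=O(\log\log L/L)$, and polynomial width exactly when $\theta=O(\log L/L)$. Beyond that scale, these networks need more overparameterization than networks with no skip connections.

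## 1 Introduction

Skip connections are widely credited with making very deep networks trainable. Frei, Cao and Gu (2019) gave a quantitative form of this claim for networks built from the blocks
$$h_l=h_{l-1}+\theta\,\sigma(W_l^\top h_{l-1}),\qquad \sigma(z)=\max(0,z).$$
Their width requirement is logarithmic in the depth $L$, while the corresponding results for non-residual networks need width polynomial in $L$. They assume that $\theta L$ is bounded. Their separability argument even takes $\theta L$ below a constant multiple of the margin, so that the whole residual stack is a small perturbation of the identity. We ask how far this assumption can be relaxed.

One obstacle is that the activations grow when $\theta L$ is large. The network is positively homogeneous, so a single fixed multiplier removes this growth. A second obstacle comes from the form of the block. Each branch is nonnegative and pushes every input in roughly the same direction, so the representations of different inputs align. One might expect this to be a conditioning problem that enough training will repair. We show that training instead turns it into an irreversible failure, unless the width is exponential in $\theta L$.

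### 1.1 Our Contributions

We use the architecture, initialization, loss and data assumption of Frei et al., with the multiplier just described. Fix $\varepsilon>0$ and let $\theta$ be below a constant depending on $\varepsilon$. Omitting a mild lower bound on the width $m$, we prove the following.

1. If $m\le e^{(2/\sqrt\pi-\varepsilon)\theta L}$, no network within a constant distance of initialization separates any two inputs with non-negligible margin. This applies to every training algorithm that stays in that neighborhood.
2. At the same widths, gradient descent with small step size fails forever on two orthogonal inputs. No assumption is made on its trajectory, which moves the first layer by a constant distance.
3. If $m\ge e^{(2/\sqrt\pi+\varepsilon)\theta L}$, up to logarithms and a polynomial in the inverse margin, gradient descent with small step size reaches small training error on every sample satisfying the margin assumption.

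For example, $\theta=L^{-1/2}$ requires width $e^{\Theta(\sqrt L)}$, and a small constant $\theta$ requires width $e^{\Theta(L)}$.

The main step is a description of the network that survives training. Below the threshold, everything above the first layer computes approximately
$$h\mapsto\beta\,\big(\|h\|+m^{-1/2}\textstyle\sum_jh_j\big),$$
and the upper weights control only the scalar $\beta$. The majority class fixes the sign of $\beta$. Gradient descent then reduces the loss of the other class by driving its first-layer activations to zero.

### 1.2 Additional Related Work

Du et al. (2019) studied the same block with smooth activations and scale $1/L$. For non-residual ReLU networks, width polynomial in $L$ suffices (Allen-Zhu et al., 2019; Zou et al., 2018; Chen et al., 2021). For the different block $\sigma(h+\theta Wh)$, Zhang et al. (2019) obtained convergence at polynomial width for $\theta$ nearly as large as $L^{-1/2}$. Their converse, like the condition on residual scales of Hanin and Rolnick (2018), concerns the growth of activations, which our multiplier removes. Chaintron et al. (2026) analyze training in large-scale limits of residual networks, a different question from the width needed to fit a sample.

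The block studied here is the "ReLU before addition" design, which He et al. (2016) found to perform worse in experiments. They pointed to the nonnegativity of the branch. Alignment of representations at initialization is known as rank collapse (Daneshmand et al., 2020). It has been linked to the positive mean of the ReLU (Brock et al., 2021) and to ill-conditioned tangent kernels (Martens et al., 2021). For narrow deep linear networks, Shamir (2019) and Hu et al. (2020) proved lower bounds on training time. Lu et al. (2020) showed that very narrow deep ReLU networks are dead at initialization. In our setting the network starts alive, the failure lasts for all time, and the width may be exponential in the depth. We know of no earlier lower bound of this kind.

Several tools are borrowed. Lemma C.1 is a variant of the weight distribution condition of Hand and Voroninski (2018), proved at constant aspect ratio by Daskalakis et al. (2020). We count activation changes as in Allen-Zhu et al. (2019). The surrogate loss and the use of first-layer separability to bound the last-layer gradient follow Frei et al. (2019). Our treatment of nonsmooth gradient flow is standard (Aubin and Cellina, 1984; Bolte and Pauwels, 2021).

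## 2 Network Architecture and Optimization Problem

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\hat h=h/\|h\|$, and $\|W\|_F$ for the Euclidean norm of a whole collection of weights. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout,
$$\mu=1/\sqrt\pi,\qquad T=\theta L,\qquad u=m^{-1/2}(1,\dots,1)^\top .$$

Let $m$ be even, $W_1\in\mathbb R^{d\times m}$ and $W_2,\dots,W_{L+1}\in\mathbb R^{m\times m}$. The network is
$$h_1=\sigma(W_1^\top x),\qquad h_l=h_{l-1}+\theta\sigma(W_l^\top h_{l-1})\quad(2\le l\le L),\qquad f_W(x)=v^\top\sigma(\kappa W_{L+1}^\top h_L).$$
The fixed vector $v\in\{\pm1\}^m$ has equally many entries of each sign, and $\kappa>0$ is not trained. Frei et al. take $\kappa=1$. By homogeneity, distributing $\kappa$ over the blocks gives the same function of $W$.

For a sample $S=(x_i,y_i)_{i=1}^n$ and $\ell(z)=\log(1+e^{-z})$, the loss and surrogate error are
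$$L_S(W)=\frac1n\sum_i\ell(y_if_W(x_i)),\qquad \mathcal E_S(W)=\frac1n\sum_i|\ell'(y_if_W(x_i))|\le L_S(W).$$
Gradient descent trains all layers by $W^{(k+1)}=W^{(k)}-\eta\nabla L_S(W^{(k)})$, with the convention $\sigma'(0)=0$. We write $h_{l,i}$ for the activations of $x_i$, and $h^{(0)}_{l,i}$ for their initial values. The neighborhood used by Frei et al. is
$$\mathcal W(\tau)=\{W:\|W_l-W_l^{(0)}\|_F\le\tau\text{ for all }l\}.$$

A diagonal matrix $\Sigma$ is *admissible* for $z$ if its entries lie in $[0,1]$ and $\Sigma z=\sigma(z)$. Admissible gradients and Jacobians are those computed by backpropagation with admissible matrices. Along an absolutely continuous curve, the chain rule holds almost everywhere for all of them simultaneously, because $\dot z_j=0$ almost everywhere on $\{z_j=0\}$.

Let $\mathcal G(W)$ be the convex hull of the admissible gradients of $L_S$. A *flow* is an absolutely continuous curve with $W(0)=W^{(0)}$ and $\dot W\in-\mathcal G(W)$ almost everywhere.

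## 3 Main Theory

All inputs lie on $S^{d-1}$ and all labels are $\pm1$. The following condition holds for any sample from a distribution allowed by Frei et al.

**Assumption 3.1 (Margin).** There are $\gamma>0$ and $\phi:\mathbb R^d\to[-1,1]$ such that $y_i\,\mathbb E[\phi(g)\sigma(g^\top x_i)]\ge\gamma$ for all $i$, where $g\sim N(0,I_d)$.

The next assumption is in force throughout.

**Assumption 3.2 (Normalized Gaussian initialization).** The entries of $W^{(0)}$ are independent $N(0,2/m)$, and $\kappa=s/\|h^{(0)}_{L,1}\|$ for a fixed $s\ge1$. If the denominator vanishes, set $\kappa=1$.

The main case is $s=1$. For bounded $T$ it differs from the network of Frei et al. by a constant factor, by their Lemma 4.1. We allow larger $s$ to show that the exact normalization is unimportant.

In the three theorems below, $\varepsilon,\delta\in(0,1)$ are arbitrary. The constants $\theta_0,\tau_0>0$ depend only on $\varepsilon$, and $C_0$ depends only on $\varepsilon$ and $\delta$. The lower bounds concern the widths
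$$C_0\,(d+\log L+\theta^2L)\le m\le s^{-2}e^{(2\mu-\varepsilon)T}.\tag{3.1}$$

**Theorem 3.3.** Suppose $\theta\le\theta_0$ and (3.1) holds. With probability at least $1-\delta$, every $W\in\mathcal W(\tau_0)$ satisfies
$$\min\{f_W(x),-f_W(x')\}\le e^{-\varepsilon T/5}\qquad\text{for all }x,x'\in S^{d-1}.$$
In particular, $\mathcal E_S(W)\ge p/3$, where $p$ is the frequency of the rarer label.

Theorem 3.5 of Frei et al. concludes that the iterates stay near initialization and that one of them has small surrogate error. In the range (3.1) these conclusions are incompatible, whatever the step size. Gradient descent might still succeed by leaving the neighborhood. Our main result excludes this for small step sizes.

**Theorem 3.4.** Suppose $\theta\le\theta_0$ and (3.1) holds. Let $S$ consist of copies of $(e_1,+1)$ and $(e_2,-1)$, the latter with frequency $p\in[1/5,1/3]$. With probability at least $1-\delta$, for all sufficiently small $\eta>0$:

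1. $\mathcal E_S(W^{(k)})\ge1/15$ for every $k\ge0$.
2. The first-layer activations of $e_2$ are exactly zero for every $k\ge t_*/\eta$, where $t_*$ is an absolute constant.

This sample is otherwise easy. A network of width two separates it, and $\phi(g)=\operatorname{sign}(g_1-g_2)$ verifies Assumption 3.1 with $\gamma=1/(2\sqrt\pi)>1/4$. A large i.i.d. sample with masses $3/4$ and $1/4$ on the two atoms has the required form with high probability. The trained network outputs zero on $e_2$, so the negative class is misclassified forever if ties are resolved as $+1$. For the opposite rule, exchange the labels.

The exponent $2\mu$ cannot be increased by any choice of sample.

**Theorem 3.5.** Suppose $\theta\le\theta_0$, Assumption 3.1 holds, and
$$m\ge C_0\,\gamma^{-14}\log^6(mnL/\delta)\,e^{(2\mu+\varepsilon)T}.$$
With probability at least $1-\delta$, for all sufficiently small $\eta>0$, some iterate lies in $\mathcal W(\tau_0)$ and has $\mathcal E_S\le\varepsilon$.

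To combine these results, fix $s=1$, $n\ge3$ and $\gamma\le1/4$. Let $m^*(\theta,L)$ be the least integer with the following property. For every even $m\ge m^*$ and every sample of size $n$ satisfying Assumption 3.1, with probability at least $0.9$, gradient descent reaches $\mathcal E_S\le1/20$ for all sufficiently small step sizes.

**Corollary 3.6.** If $L\to\infty$, $\theta\to0$ and $\theta L/\log\log L\to\infty$, then
$$\log m^*(\theta,L)=\Big(\frac2{\sqrt\pi}+o(1)\Big)\theta L .$$
For $\theta$ below an absolute constant, $m^*$ is polylogarithmic in $L$ if and only if $\theta L=O(\log\log L)$, and polynomial in $L$ if and only if $\theta L=O(\log L)$.

For comparison, Zou et al. (2018) consider non-residual networks with the same Gaussian weights and output vector. They show that small-step gradient descent reaches any fixed training loss at width polynomial in $n$, $L$ and the inverse distance between the classes, for unit inputs sharing a constant coordinate. The sample of Theorem 3.4 has this form after a rotation. For $\log L/L\ll\theta\le\theta_0$, the comparison between the two architectures is therefore reversed.

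These results have three limitations. The step-size bound in Theorems 3.4 and 3.5 comes from compactness and may depend on all parameters and on $W^{(0)}$. The lower bounds need $s\le e^{(\mu-\Omega(1))T}$, so they do not cover $\kappa=1$, where the activations are left at size $e^{(\mu+o(1))T}$. Finally, Theorem 3.5 concerns training error only.

## 4 Proof Sketch of the Main Theory

We state the key lemmas here and prove them in Appendix B. Complete proofs of the theorems are in Appendix A.

Since $\mathbb E\,\sigma(W_l^{(0)\top}h)=\mu\|h\|u$, the residual stack resembles the equation $\dot h=\mu\|h\|u$. Define
$$\rho(h)=\|h\|+\langle u,h\rangle,\qquad \psi(h)=\frac{h-\langle u,h\rangle u}{\rho(h)}.$$
Along this equation $\dot\rho=\mu\rho$ and $\dot\psi=-\mu\psi$, so these coordinates solve it exactly.

We use them on $\mathbb H=\{h\ne0:\langle u,h\rangle\ge0\}$, which every block maps into itself. The map $\psi$ is the stereographic projection of $\hat h$, and it sends $\mathbb H$ onto the closed unit ball of $u^\perp$. On $\mathbb H$, direct computation gives
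$$\|h\|\le\rho(h)\le2\|h\|,\qquad \frac h{\rho(h)}=\psi(h)+\frac{1-\|\psi(h)\|^2}2\,u,\tag{4.1}$$
$$\|D\psi(h)\xi\|=\frac{\|\xi-\langle\hat h,\xi\rangle\hat h\|}{\rho(h)},\qquad \tfrac12\|\hat h-\hat h'\|\le\|\psi(h)-\psi(h')\|\le\|\hat h-\hat h'\|.\tag{4.2}$$

Let $\mathcal B(\tau,R)$ be the set of $W$ such that $\|W_l-W_l^{(0)}\|\le R$ for all $l\ge2$, and $\|W_l-W_l^{(0)}\|\le\tau$ for all but at most $(R/\tau)^2$ of these $l$. For $\tau\le R$, it contains both $\mathcal W(\tau)$ and $\{W:\|W-W^{(0)}\|_F\le R\}$.

**Lemma 4.1 (Uniform collapse).** Let $\alpha\in(0,10^{-4}]$ and $R\ge1$. There are $\tau_0(\alpha)\in(0,1)$ and $\theta_0(\alpha,R)\in(0,\alpha]$ such that, for $\theta\le\theta_0$, the following holds with probability at least $1-C_\alpha Le^{-m}$.

We have $\|W_l^{(0)}\|\le5$ for all $l\ge2$. Let $W\in\mathcal B(\tau_0,R)$ and $1\le l\le l'\le L$. Put $t=\theta(l'-l)$, and let $\Phi$ be the map from layer $l$ to layer $l'$. For all $h,h'\in\mathbb H$, all $\xi$, and every admissible Jacobian $J$ of $\Phi$ at $h$:

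(i) $\frac12e^{(\mu-\alpha)t}\le\rho(\Phi h)/\rho(h)\le2e^{(\mu+\alpha)t}$.

(ii) $\|D\psi(\Phi h)J\xi\|\le2e^{-(\mu-\alpha)t}\|D\psi(h)\xi\|$.

(iii) $|D\log\rho(\Phi h)J\xi-D\log\rho(h)\xi|\le\alpha\|D\psi(h)\xi\|$.

(iv) $\|\psi(\Phi h)-\psi(\Phi h')\|\le2e^{-(\mu-\alpha)t}\|\psi(h)-\psi(h')\|$.

(v) $\big|\log\frac{\rho(\Phi h)}{\rho(h)}-\log\frac{\rho(\Phi h')}{\rho(h')}\big|\le\alpha\|\psi(h)-\psi(h')\|$.

The errors in (iii) and (v) do not accumulate with depth. This lets us identify the function computed above the first layer. Let $F_W$ be the map $h_1\mapsto f_W$, and put $\beta(W)=F_W(u)/2$.

**Lemma 4.2 (One effective parameter).** Let $\iota=40(5+R)\kappa\sqrt m\,e^{2\alpha T}$. On the event of Lemma 4.1, for every $W\in\mathcal B(\tau_0,R)$, every $h\in\mathbb H$ and every admissible gradient $g$ of $F_W$ at $h$,
$$\|g-\beta(\hat h+u)\|\le8\alpha|\beta|+\iota,\qquad |F_W(h)-\beta\rho(h)|\le(8\alpha|\beta|+\iota)\|h\|.$$

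Close to initialization we need finer control. Write $r(W)=(1+\theta\sqrt L)\|W-W^{(0)}\|_F$.

**Lemma 4.3 (Stability).** For each $\nu\in(0,1/4]$ there is $r_0(\nu)\in(0,1/4]$ with the following property. Fix a unit input. On the event of Lemma 4.1, except with probability $Ce^{-c\nu^2m}$, every $W$ with $r(W)\le r_0$ satisfies
$$\|h_l-h_l^{(0)}\|\le Cr(W)\|h_l^{(0)}\|\le\nu\|h_l^{(0)}\|\qquad(1\le l\le L),$$
and every admissible last-layer matrix satisfies $|\operatorname{tr}\Sigma_{L+1}/m-1/2|\le\nu$.

**Lemma 4.4 (Small steps).** Along any flow, $L_S$ is nonincreasing and:

(i) $\|W(t)-W(t')\|_F^2\le(t-t')L_S(W(t'))$ for $t\ge t'$.

(ii) If $\|\dot W\|_F\ge G_0>0$ almost everywhere on $[0,t]$, then $t\le L_S(W^{(0)})/G_0^2$ and $\|W(t)-W^{(0)}\|_F\le L_S(W^{(0)})/G_0$.

Moreover, given $\bar t,\zeta>0$, for every sufficiently small $\eta$ there is a flow on $[0,\bar t]$ with $\|W^{(k)}-W(k\eta)\|_F\le\zeta$ whenever $k\eta\le\bar t$.

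*Proof sketch of Theorems 3.3 and 3.4.* In the range (3.1), $\iota$ is exponentially small. By Lemma 4.2, the output has the sign of $\beta$ up to a negligible error, which is Theorem 3.3.

On the sample of Theorem 3.4, the flow first learns the class imbalance and brings the loss below $\log2$. Since the loss cannot increase, $\beta$ then stays above $c/(1+\sqrt t)$. Let $h$ be the first-layer activation of $e_2$. The usual homogeneity identity (see Du et al., 2018) gives
$$\tfrac d{dt}\|h\|^2=-2p\,|\ell'(-F_W(h))|\,F_W(h)\le-c\beta\|h\|.$$
So $h$ vanishes in bounded time, before the flow can leave $\mathcal B(\tau_0,R)$. A discrete version of this argument shows that the iterates reach exactly zero, where they stay.

*Proof sketch of Theorem 3.5.* Training can move the last residual features much further than their mutual distances. We show that, up to positive rescaling, it translates them all by nearly the same vector. They therefore remain linearly separable with normalized margin about $\gamma e^{-\mu T}$. The flow then fits the sample after moving about $e^{\mu T}/(\gamma\sqrt m)$, which is small above the threshold.

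## 5 Conclusions

For the normalized residual networks studied here, the $1/L$ scaling can be relaxed by a factor of $\log\log L$, and no more, while retaining polylogarithmic overparameterization. At larger scales the required width is exponential in $\theta L$, with rate $2/\sqrt\pi$ as $\theta\to0$, and longer training cannot substitute for it. We leave open the unscaled case $\theta=1$, large step sizes whose iterates leave $\mathcal W(\tau_0)$, and the sample complexity just above the threshold.

## A Proofs of Main Theorems and Corollaries

Let $\nu\le10^{-4}$ be a sufficiently small absolute constant and let $\alpha=\min(\nu,\varepsilon/100)$. Define the absolute constants $t_*$ and $R$ by
$$\int_1^{t_*}\frac{dt}{4000(3+\sqrt t)}=7,\qquad R=3+\sqrt{t_*}.$$
Take $\tau_0,\theta_0$ from Lemma 4.1 and $r_0$ from Lemma 4.3. "With high probability" means that the failure probability can be made at most $\delta/10$ by enlarging $C_0$. We work on the event of Lemma 4.1, which has high probability in all three theorems.

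### A.1 Proof of Theorem 3.3

With high probability, $\|W_1^{(0)}\|\le5$ and $\|h^{(0)}_{1,1}\|\ge1/2$. Lemma 4.1(i) gives $\kappa\le Cse^{-(\mu-\alpha)T}$. By (3.1),
$$\iota\le Cs\sqrt m\,e^{-(\mu-3\alpha)T}\le Ce^{-\varepsilon T/4}.\tag{A.1}$$
Condition (3.1) also forces $e^{2\mu T}\ge C_0$, so we may take $T$ as large as we wish.

For $W\in\mathcal W(\tau_0)$, every unit input has $\|h_1\|\le6$. By Lemma 4.2, $f_W\ge-6\iota$ on the sphere if $\beta\ge0$, and $f_W\le6\iota$ on the sphere otherwise. For large $T$ we have $6\iota\le e^{-\varepsilon T/5}\le\log2$. Both claims follow, since $|\ell'(z)|\ge1/3$ for $z\le\log2$. ∎

### A.2 Two estimates used in both remaining theorems

In the settings of Theorems 3.4 and 3.5, with high probability, Lemma 4.3 holds and $\|h^{(0)}_{1,i}\|\in[1/2,2]$ for every distinct training input. By Lemma 4.1(v), at each layer the initial norms of the different inputs agree up to an absolute factor.

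Given the lower layers, $f_{W^{(0)}}(x_i)$ has mean zero and variance at most $\kappa^2\|h^{(0)}_{L,i}\|^2$. Use Markov's inequality and $\ell(z)\le1+|z|$. Except with further probability $\delta/10$,
$$L_S(W^{(0)})\le Cs/\delta,\qquad \kappa\|h_{L,i}\|\ge cs\quad\text{whenever }r(W)\le r_0.\tag{A.2}$$

For a unit vector $w$, let $U$ be the unit direction that changes only $W_{L+1}$, by $wv^\top/\sqrt m$. The derivative of $f_W(x_i)$ along $U$ is $\kappa\langle w,h_{L,i}\rangle\operatorname{tr}\Sigma_{L+1}/\sqrt m$. Hence, if $r(W)\le r_0$, every $G\in\mathcal G(W)$ satisfies
$$\langle G,U\rangle=\frac{\kappa\sqrt m}n\sum_i\lambda_i\,\ell'(y_if_W(x_i))\,y_i\langle w,h_{L,i}\rangle\quad\text{for some }\lambda_i\in[\tfrac12-\nu,\tfrac12+\nu].\tag{A.3}$$

### A.3 Proof of Theorem 3.4

Write $h_+,h_-$ for the first-layer activations of $e_1,e_2$. Write $h_{L,\pm}$ for their last residual activations and $f_\pm$ for their outputs. With high probability, $|\rho(h_\pm^{(0)})-(1+\mu)|\le\nu$ and $h_-^{(0)}$ has at most $0.6m$ nonzero coordinates. By (A.1), we may assume $\iota\le\nu/R$ and $e^{-T/2}\le\nu$. Steps 1 and 2 concern an arbitrary flow on $[0,t_*]$.

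**Step 1: the flow learns the imbalance.** Suppose $r(W)\le r_0$ and put $z=(1+\mu)\beta(W)$. Lemmas 4.2 and 4.3 give
$$f_\pm=z+O(\nu(1+|z|)).\tag{A.4}$$
Since $(1+|z|)\ell''(z)$ is bounded, $\ell'(\pm f_\pm)=\ell'(\pm z)+O(\nu)$. Lemma 4.1(iv), (v) and (4.1) give $\|h_{L,-}-h_{L,+}\|=O(\nu)\|h_{L,+}\|$.

Let $\bar L(z)=(1-p)\ell(z)+p\ell(-z)$. Taking $w=\hat h_{L,+}$ in (A.3), we obtain
$$\langle G,U\rangle=\tfrac12\kappa\sqrt m\,\|h_{L,+}\|\,(\bar L'(z)+O(\nu)).$$
Here $\bar L'(z)=(1+e^{-z})^{-1}-(1-p)$. Its zero lies in $[\log2,\log4]$, where $\bar L$ equals the binary entropy of $p$, which is below $0.64$. Thus there is an absolute $c_1>0$ such that $|\bar L'(z)|\le c_1$ implies $z\in[0,2]$ and $\bar L(z)\le0.645$. By (A.4), it then implies $L_S(W)<0.65$.

Consequently, for small enough $\nu$, every $G\in\mathcal G(W)$ has $\|G\|_F\ge cs\sqrt m$ whenever $r(W)\le r_0$ and $L_S(W)\ge0.65$.

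Let $t_1$ be the first time at which $L_S\le0.65$ or $r(W)=r_0$. Lemma 4.4(ii), (A.2) and (3.1) give
$$t_1\le\frac C{\delta m}\le1,\qquad r(W(t_1))\le\frac{C(1+\theta\sqrt L)}{\delta\sqrt m}<r_0 .$$
So $L_S\le0.65$ from time $t_1$ onward. Since $\ell(z)\ge\log2-z/2$,
$$(1-p)f_+-pf_-\ge0.08\qquad(t\ge t_1).\tag{A.5}$$
At time $t_1$ the left side equals $(1-2p)z+O(\nu(1+|z|))$. As $1-2p\ge1/3$, we conclude that $\beta(W(t_1))>0$.

**Step 2: $\beta$ stays positive.** Lemma 4.4(i), applied from time $t_1$, gives $\|W(t)-W^{(0)}\|_F\le1+\sqrt t$. The flow therefore stays in $\mathcal B(\tau_0,R)$, and $\|h_\pm\|\le3+\sqrt t$. For $t\in[t_1,t_*]$, (A.5) and Lemma 4.2 imply
$$0.08\le\max|f_\pm|\le(2.1|\beta|+\iota)(3+\sqrt t).$$
Hence $|\beta|\ge1/(30(3+\sqrt t))$, and by continuity $\beta$ remains positive.

The function $\beta$ is uniformly continuous on bounded sets. By Lemma 4.4, for all sufficiently small $\eta$,
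$$\|W^{(k)}-W^{(0)}\|_F\le2+\sqrt{k\eta}\quad(k\eta\le t_*),\qquad \beta_k:=\beta(W^{(k)})\ge\frac1{40(3+\sqrt{k\eta})}\quad(1\le k\eta\le t_*).\tag{A.6}$$

**Step 3: the iterates reach $h_-=0$.** Consider an iterate with $1\le k\eta\le t_*$ and $h:=h_-\ne0$. Let $g$ be the backpropagated gradient of $F_W$ at $h$. By Lemma 4.2 and (A.6),
$$\|g-\beta_k(\hat h+u)\|\le\beta_k/100 .$$
In particular $f_-=\langle g,h\rangle>0$.

Let $\Sigma$ be the coordinate projection onto the support of $h$. The vector $h$ is the positive part of the second row of $W_1$, and only the copies of $e_2$ affect that row. Its update is $-\Delta$, where
$$\Delta=\eta\,p\,|\ell'(-f_-)|\,\Sigma g,\qquad p\,|\ell'(-f_-)|\in[1/10,1].$$
Inactive coordinates are never updated, at this or any other iteration. So the support of $h$ can only shrink, and $\|\Sigma u\|^2\le0.6$.

Put $a=\langle u,\hat h\rangle\in[0,1]$. Then $\|\hat h+\Sigma u\|^2\le1.6+2a\le1.6(1+a)^2$, so
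$$\|\Sigma g\|\le1.28(1+a)\beta_k,\qquad \langle\Sigma g,\hat h\rangle\ge0.99(1+a)\beta_k .$$
With $b=\langle\Delta,\hat h\rangle$, this gives $\|\Delta\|^2\le1.7b^2$ and $b\ge0.099\,\eta\beta_k$.

If the support does not shrink in this step, the new activation is $h-\Delta$ and is positive on the support of $h$. Then $b<\|h\|$, and
$$\|h-\Delta\|^2\le\|h\|^2-2b\|h\|+1.7b^2\le\|h\|^2-0.3\,b\|h\|.$$
The norm therefore decreases by at least $0.15b\ge\eta\beta_k/100$. The support shrinks in at most $m$ steps, and each of these increases the norm by at most $\|\Delta\|\le3\eta\beta_k$.

At the first iterate with $k\eta\ge1$ we have $\|h_-\|\le6$. If $h_-$ were nonzero for all $k\eta\le t_*$, summing over the steps would give
$$0\le6-\sum_{1\le k\eta\le t_*}\frac\eta{4000(3+\sqrt{k\eta})}+4m\eta\max_{\|W-W^{(0)}\|_F\le R}|\beta(W)|.$$
The right side tends to $-1$ as $\eta\to0$. So, for small $\eta$, some iterate with $k\eta\le t_*$ has $h_-=0$. All later iterates do too, which proves claim 2.

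From that iterate onward, $f_-=0$ and $\mathcal E_S\ge p/2$. Before it, (A.6) and Lemma 4.2 give $\min\{f_+,-f_-\}\le\iota(R+1)\le\log2$, so $\mathcal E_S\ge p/3$. This proves claim 1. ∎

### A.4 Proof of Theorem 3.5

In this proof, $\lesssim$ and $O(\cdot)$ hide constants depending only on $\varepsilon$ and $\delta$. Set
$$B=e^{\mu T},\quad E=e^{\alpha T},\quad \Lambda=\log(mnL/\delta),\quad \omega=\sqrt{\Lambda/m},\quad r=c_0(\gamma^2/\Lambda)^3E^{-30}.$$
We choose $c_0\le\min(r_0,\tau_0)$ sufficiently small and then $C_0$ sufficiently large. Note that $\gamma\le1$, $1+T\lesssim E$ and $1+\theta\sqrt L\lesssim E$. The width assumption makes $\omega BE^2/\gamma$ and $\omega/r^{1/3}$ as small as we wish. By Lemma 4.1(i),
$$e^{(\mu-\alpha)\theta l}\lesssim\|h^{(0)}_{l,i}\|\lesssim e^{(\mu+\alpha)\theta l}.$$

**Step 1: initialization.** Let $w_j$ be the $j$th column of $W_1^{(0)}$. Define $a\in\mathbb R^m$ by $a_j=\phi(\sqrt{m/2}\,w_j)/\sqrt m$, so $\|a\|\le1$. For each $i$, write $q_l=h^{(0)}_{l,i}-h^{(0)}_{l,1}$, suppressing the index $i$.

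Conditionally on the earlier layers, the columns of each matrix are independent Gaussians. Bernstein's inequality, Gaussian tail bounds and a union bound give the following with high probability. At the first layer,
$$\|h^{(0)}_{1,i}\|=1+O(\omega),\qquad\langle u,h^{(0)}_{1,i}\rangle=\mu+O(\omega),\qquad y_i\langle a,h^{(0)}_{1,i}\rangle\ge\sqrt2\gamma-O(\omega)\ge\gamma .$$
For all $i$ and $2\le l\le L$, with $h=h^{(0)}_{l-1,i}$, $z=W_l^{(0)\top}h$ and $w\in\{a,u,\hat h\}$,
$$\langle w,\sigma(z)\rangle=\mu\|h\|\langle w,u\rangle+O(\omega\|h\|),\qquad\|\sigma(z)\|^2=(1+O(\omega))\|h\|^2,\tag{A.7}$$
$$\|W_l^{(0)\top}q_{l-1}\|_\infty\lesssim\omega\|q_{l-1}\|,\qquad\#\{j:|z_j|\le r^{1/3}\|h\|/\sqrt m\}\le2r^{1/3}m.\tag{A.8}$$

By (A.7), each block adds at least $\theta\|h\|/4$ to $\langle u,h\rangle$ and at most $2\theta\|h\|$ to $\|h\|$. By induction,
$$\langle u,h^{(0)}_{l,i}\rangle\ge\|h^{(0)}_{l,i}\|/8.\tag{A.9}$$

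Also by (A.7), a block transforms the pair $(X,Y)=(\|h\|,\langle u,h\rangle)$, up to an error $O(\theta\omega X)$, into
$$\Big(\sqrt{(1+\theta^2)X^2+2\theta\mu XY},\;Y+\theta\mu X\Big).$$
On the cone $0\le Y\le X$, the square root is at least $X+\theta\mu Y$. Its partial derivatives in $X$ and $Y$ thus lie in $[0,1+\theta^2]$ and $[0,\theta\mu]$. The displayed map is therefore Lipschitz in $\ell_1$ with constant $1+\theta\mu+\theta^2\le e^{(\mu+\alpha)\theta}$. Iterating,
$$D_l:=\big|\|h^{(0)}_{l,i}\|-\|h^{(0)}_{l,1}\|\big|+|\langle u,q_l\rangle|\lesssim(1+T)\,\omega\,e^{(\mu+\alpha)\theta l}.$$

Taking $w=a$ in (A.7) gives $|\langle a,q_l-q_{l-1}\rangle|\lesssim\theta(D_{l-1}+\omega e^{(\mu+\alpha)\theta l})$, which we sum over $l$. We also have $\|q_l\|\le D_l+\|h^{(0)}_{l,1}\|\,\|\hat h^{(0)}_{l,i}-\hat h^{(0)}_{l,1}\|$, to which we apply Lemma 4.1(iv). The results are
$$|\langle u,q_L\rangle|+|\langle a,q_L-q_1\rangle|\lesssim\omega BE^2,\qquad\|q_l\|\lesssim E^2.\tag{A.10}$$

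**Step 2: the features move together.** Fix $W$ with $r(W)\le r$, and put $\tilde h_l=h_{l,1}+q_l$. By Lemma 4.3, $\|\tilde h_l-h^{(0)}_{l,i}\|\lesssim r\|h^{(0)}_{l,i}\|$. By (A.9), $\tilde h_l$ lies in $\mathbb H$, and its norm is comparable to $\|h^{(0)}_{l,i}\|$. We show that $(\tilde h_l)$ nearly follows the forward recursion for $W$.

Fix $l\ge2$ and set
$$X=\|h^{(0)}_{l-1,1}\|,\qquad z=W_l^{(0)\top}h^{(0)}_{l-1,1},\qquad z'=W_l^\top h_{l-1,1}-z,\qquad b=W_l^{(0)\top}q_{l-1}.$$
Then $\|z'\|\lesssim rX$, and
$$\|\tilde h_{l-1}+\theta\sigma(W_l^\top\tilde h_{l-1})-\tilde h_l\|\le\theta\|M\|+\theta r\|q_{l-1}\|,\tag{A.11}$$
where $M=\sigma(z+z'+b)-\sigma(z+z')-\sigma(z+b)+\sigma(z)$. We have $|M_j|\le2\min(|z_j'|,|b_j|)$, and $M_j=0$ unless $|z_j|\le|z_j'|+|b_j|$.

If $\|q_{l-1}\|\ge\sqrt rX$, then $\|M\|\le2\|z'\|\lesssim\sqrt r\|q_{l-1}\|$. Otherwise $\|z'\|+\|b\|\lesssim\sqrt rX$, so $|z_j'|+|b_j|$ exceeds $r^{1/3}X/\sqrt m$ for only $O(r^{1/3}m)$ indices. By (A.8), $M$ then has $O(r^{1/3}m)$ nonzero entries, each of size $O(\omega\|q_{l-1}\|)$. In both cases the defect (A.11) is $O(\theta r^{1/6}\sqrt\Lambda E^2)$. The defect at the first layer is $\|h_{1,i}-\tilde h_1\|\le2r$.

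By (4.2), a defect of size $\zeta$ at layer $l$ changes $\psi$ there by $O(\zeta e^{-(\mu-\alpha)\theta l})$. By Lemma 4.1(iv), it changes $\psi$ at layer $L$ by $O(\zeta E/B)$. Telescoping over the layers gives
$$\|\psi(h_{L,i})-\psi(\tilde h_L)\|\lesssim r^{1/6}\sqrt\Lambda\,E^4/B.$$
Since $\|\tilde h_L\|\lesssim BE$, we conclude from (4.2) that
$$\big\|\,\|\tilde h_L\|\,\hat h_{L,i}-\tilde h_L\big\|\lesssim r^{1/6}\sqrt\Lambda\,E^5=c_0^{1/6}\gamma.\tag{A.12}$$

**Step 3: the gradient lower bound.** Choose $\lambda$ so that $w=a-\lambda u$ satisfies $\langle w,h_{L,1}\rangle=\langle a,h^{(0)}_{1,1}\rangle$. This choice does not depend on $i$. By (A.9) and Lemma 4.3, $|\lambda|\lesssim1$. By (A.10),
$$\langle w,\tilde h_L\rangle=\langle a,h^{(0)}_{1,1}\rangle+\langle w,q_L\rangle=\langle a,h^{(0)}_{1,i}\rangle+O(\omega BE^2).$$
Together with (A.12), this gives $y_i\langle w,\hat h_{L,i}\rangle\gtrsim\gamma/(BE)$ for all $i$. Apply (A.3) to $\hat w$ and use (A.2). Whenever $r(W)\le r$, every $G\in\mathcal G(W)$ satisfies
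$$\|G\|_F\gtrsim\frac{s\sqrt m\,\gamma}{BE}\,\mathcal E_S(W).$$

Run any flow until $\mathcal E_S\le\varepsilon/2$ or $r(W)=r$. By Lemma 4.4(ii), this takes a time bounded independently of the flow, and at that time
$$r(W)\lesssim\frac{BE^2}{\gamma\sqrt m}.$$
Since $m\ge C_0\gamma^{-14}\Lambda^6B^2E^{64}$, we get $r(W)<r/2$. The flow therefore reaches $\mathcal E_S\le\varepsilon/2$ inside $\mathcal W(\tau_0/2)$. The last part of Lemma 4.4 transfers this to gradient descent. ∎

### A.5 Proof of Corollary 3.6

Fix $\varepsilon\le1/20$ and $\delta=0.1$, and let $\theta\le\theta_0$. Theorem 3.5 gives
$$\log m^*\le(2\mu+2\varepsilon)T+O(\log\log L).$$
For every $n\ge3$, some multiple of $1/n$ lies in $[1/5,1/3]$, so Theorem 3.4 applies with $d=2$. Since $\theta^2L\le T$, the range (3.1) contains an even integer once $T$ exceeds a large multiple of $\log\log L$. In that case $m^*\ge e^{(2\mu-\varepsilon)T}-2$. Letting $\varepsilon\to0$ gives the first claim, and fixing $\varepsilon=1/20$ gives the others. ∎

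## B Proofs of Key Lemmas

### B.1 Proof of Lemma 4.1: uniform collapse

Let $\zeta$ be a small absolute multiple of $\alpha$. Take $N$ and $r$ from Lemma C.1 and set $\tau_0=r/2$. Divide the layers $2,\dots,L$ into consecutive groups of $N$, the last possibly shorter. With the stated probability, all $\|W_l^{(0)}\|\le5$ for $l\ge2$, and Lemma C.1 holds for every full group.

The groups cut the layers $l+1,\dots,l'$ into pieces. Call a piece *good* if it is a full group and all its matrices are within $\tau_0$ of initialization. At most $2+(R/\tau_0)^2$ pieces are bad.

**One piece.** Consider a piece of $N'\le N$ layers, with duration $t'=\theta N'$ and unit input $h\in\mathbb H$. For small $\theta_0$, all its activations are within $O_R(t')$ of $h$. An admissible Jacobian of the piece has the form
$$J'=I+\theta\sum_k\Sigma_kW_k^\top+O_R(t'^2),$$
and the output of the piece is $J'h$.

Let $\varphi$ be the time-$t'$ map of $\dot h=\mu\|h\|u$. Then $D\varphi(h)=I+t'\mu uh^\top+O(t'^2)$, and $\varphi(h)=D\varphi(h)h$ by homogeneity. In a good piece, the preactivation at layer $k$ is within $\tau_0+O_R(t')\le r$ of $W_k^{(0)\top}h$. Lemma C.1 therefore gives $\|J'-D\varphi(h)\|\le2\zeta t'$. In a bad piece, $\|J'-D\varphi(h)\|=O_R(t')$.

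Put $\chi=(\log\rho,\psi)$, so that $\chi\circ\varphi=(\log\rho+\mu t',\,e^{-\mu t'}\psi)$. On the ball of radius $1/4$ about $h$, the first two derivatives of $\chi$ are bounded by absolute constants. Consequently
$$\|\chi(J'h)-\chi(\varphi(h))\|\le\omega,\qquad\|D\chi(J'h)J'-D(\chi\circ\varphi)(h)\|\le\omega/2,$$
where $\omega=C\zeta t'$ for a good piece and $\omega=O_R(t')$ for a bad one.

Both derivatives in the second inequality send $h$ to $(1,0)$. Their difference therefore acts only on the component orthogonal to $h$, whose norm is at most $2\|D\psi(h)\xi\|$ by (4.2). We obtain
$$\begin{aligned}
|\log\rho(J'h)-\log\rho(h)-\mu t'|&\le\omega,\\
\|D\psi(J'h)J'\xi\|&\le e^{-\mu t'+2\omega}\|D\psi(h)\xi\|,\\
|D\log\rho(J'h)J'\xi-D\log\rho(h)\xi|&\le\omega\|D\psi(h)\xi\|.
\end{aligned}$$
By homogeneity, these hold for all $h\in\mathbb H$.

**Composition.** Choose $\zeta$ so that $\omega\le\alpha t'/20$ on good pieces. Then choose $\theta_0$ so that $t'\le1$ and the values of $\omega$ on bad pieces sum to at most $\alpha/20$. Composing the first two inequalities gives (i) and (ii).

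Suppose piece $j$ starts after elapsed time $t_j$ and has duration $t_j'$. By (ii), the third inequality contributes at most $2\omega_je^{-t_j/2}\|D\psi(h)\xi\|$ on that piece. Since $\sum_jt_j'e^{-t_j/2}\le2\sqrt e$,
$$\sum_j2\omega_je^{-t_j/2}\le\frac\alpha{10}(2\sqrt e+1)\le\alpha .$$
This proves (iii).

For (iv) and (v), lift the segment from $\psi(h)$ to $\psi(h')$ to a smooth curve in $\mathbb H$ using (4.1). Integrate (ii) and (iii) along this curve. The quantities in (iv) and (v) are invariant under positive rescaling of $h$ and $h'$, so the claims follow. ∎

### B.2 Proof of Lemma 4.2: one effective parameter

By homogeneity, assume $\|h\|=1$. Write $F_W=\Gamma\circ\Phi$, where $\Phi$ maps layer $1$ to layer $L$ and $\Gamma(y)=\kappa v^\top\sigma(W_{L+1}^\top y)$. The Lipschitz constant of $\Gamma$ and the norms of its admissible gradients are at most $K=(5+R)\kappa\sqrt m$.

Let $A=\rho(\Phi h)/\rho(h)$ and $\lambda=2e^{-(\mu-\alpha)\theta(L-1)}$. Lemma 4.1(i) gives $KA\lambda\le\iota/10$. We have
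$$F_W(h)/\rho(h)=A\,\Gamma\big(\Phi h/\rho(\Phi h)\big),$$
and this expression equals $\beta$ at $h=u$. By (4.1), $y/\rho(y)$ is a $2$-Lipschitz function of $\psi(y)$. Since $\psi(u)=0$, Lemma 4.1(iv) and (v) with $h'=u$ give
$$|F_W(h)/\rho(h)-\beta|\le2\alpha|\beta|+2KA\lambda\le2\alpha|\beta|+\iota/5.\tag{B.1}$$

Let $J$ be the Jacobian used in $g$, and define $q$ by $q^\top\xi=D\log\rho(\Phi h)J\xi$. Differentiating (4.1) at $\Phi h$ and applying Lemma 4.1(ii) gives
$$\|J\xi-(q^\top\xi)\Phi h\|\le2\rho(\Phi h)\|D\psi(\Phi h)J\xi\|\le4A\lambda\|\xi\|.$$
Every admissible gradient of $\Gamma$ at $\Phi h$ has inner product $F_W(h)$ with $\Phi h$. Hence $\|g-F_W(h)q\|\le2\iota/5$.

By Lemma 4.1(iii) and (4.2), $\|\rho(h)q-(h+u)\|\le\alpha$, so $\|\rho(h)q\|\le3$. Combining this with (B.1),
$$\|g-\beta(h+u)\|\le2\iota/5+3(2\alpha|\beta|+\iota/5)+\alpha|\beta|\le8\alpha|\beta|+\iota .$$
Taking the inner product with $h$ gives the second claim. ∎

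### B.3 Proof of Lemma 4.3: stability

Except with probability $Ce^{-cm}$, we have $\|h_1^{(0)}\|\ge1/2$. Put $\Delta_k=W_k-W_k^{(0)}$. The segment from $W^{(0)}$ to $W$ lies in $\mathcal B(\tau_0,R)$, and $\|h_1\|\ge1/4$ along it. Writing $J_{k\to l}$ for an admissible Jacobian from layer $k$ to layer $l$, we have along this segment
$$\dot h_l=J_{1\to l}\Sigma_1\Delta_1^\top x+\theta\sum_{k=2}^lJ_{k\to l}\Sigma_k\Delta_k^\top h_{k-1}.$$
For $\chi=(\log\rho,\psi)$, Lemma 4.1(ii) and (iii) give $\|D\chi(h_l)J_{k\to l}\|\le5/\|h_k\|$. Also $\|h_{k-1}\|\le\|h_k\|$, because the activations and their increments are nonnegative. Thus
$$\|\chi(h_l)-\chi(h_l^{(0)})\|\le20\|\Delta_1\|+5\theta\sum_{k=2}^L\|\Delta_k\|\le20\,r(W).$$
The first claim follows from (4.1).

The entries of $W_{L+1}^{(0)\top}\hat h_L^{(0)}$ are independent $N(0,2/m)$. By Hoeffding's inequality, except with probability $2e^{-c\nu^2m}$, at least $(1-\nu)m/2$ of them exceed $\nu/\sqrt m$, and at least as many are below $-\nu/\sqrt m$. The vector $W_{L+1}^\top h_L/\|h_L^{(0)}\|$ differs from this one by at most $Cr_0$. So at most $C^2r_0^2m/\nu^2$ coordinates change by $\nu/\sqrt m$ or more. For small $r_0$ this is at most $\nu m/2$, which proves the second claim. ∎

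### B.4 Proof of Lemma 4.4: small steps

The chain rule holds for every element of $\mathcal G(W)$, and in particular for $-\dot W$. So $\frac d{dt}L_S=-\|\dot W\|_F^2$ almost everywhere. Claim (i) follows from Cauchy–Schwarz and $L_S\ge0$. Claim (ii) follows from $\|\dot W\|_F^2\ge G_0\|\dot W\|_F\ge G_0^2$.

Suppose the last assertion fails along a sequence $\eta_j\to0$. Interpolate the iterates linearly on $[0,\bar t]$, and stop each path if it reaches distance $1+(\bar tL_S(W^{(0)}))^{1/2}$ from $W^{(0)}$. These paths are uniformly Lipschitz. Along a subsequence they converge uniformly, their stopping times converge, and their derivatives converge weakly in $L^2$.

The map $\mathcal G$ is locally bounded, with closed graph and convex values. By Mazur's lemma, the limit is a flow up to the limiting stopping time. By (i), this flow stays at least distance $1$ inside the stopping radius. Hence the paths are eventually not stopped, and they converge to a flow on all of $[0,\bar t]$. This is a contradiction. ∎

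## C Proof of the Technical Lemma

**Lemma C.1.** For each $\zeta\in(0,1)$ there are $N\in\mathbb N$ and $r\in(0,\zeta)$ with the following property. Let $V_1,\dots,V_N\in\mathbb R^{m\times m}$ have independent $N(0,2/m)$ entries. With probability at least $1-C_\zeta e^{-m}$, all $\|V_i\|\le5$, and
$$\Big\|\frac1N\sum_i\Sigma_iV_i^\top-\mu uh^\top\Big\|\le\zeta$$
whenever $\|h\|=1$ and each $\Sigma_i$ is admissible for some $z_i$ with $\|z_i-V_i^\top h\|\le r$.

*Proof.* A $k\times m$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt m+t$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35). Taking $t=\sqrt{2m}$ gives $\|V_i\|\le5$.

Let $b\in(0,1/3)$, and stack the $V_i^\top$ into an $Nm\times m$ matrix. There are at most $(e/(3b))^{3bNm}$ sets of at most $3bNm$ rows. By the same Gaussian bound, with probability at least $1-2e^{-m}$ every corresponding submatrix has norm at most
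$$C\sqrt N\Big(\sqrt{b\log(1/b)}+N^{-1/2}\Big)\le\sqrt N\,\zeta/3.\tag{C.1}$$
Here we fix $b$ small and take $N$ large. Set $r=b^{3/2}/6$, decreasing $b$ if necessary so that $r\le\zeta/3$.

Take an $r$-net of the unit sphere with at most $(3/r)^m$ points. For a net point $h'$, let $\Sigma_i'$ be the activation pattern of $V_i^\top h'$. We need two properties.

First, $\mathbb E[\Sigma_i'V_i^\top]=\mu uh'^\top$. For unit vectors $\xi,\xi'$, the quantity $\xi^\top(N^{-1}\sum_i\Sigma_i'V_i^\top)\xi'$ is a sum of independent terms with subgaussian norms at most $C|\xi_j|/(N\sqrt m)$. Using $1/4$-nets for $\xi$ and $\xi'$,
$$\Big\|\frac1N\sum_i\Sigma_i'V_i^\top-\mu uh'^\top\Big\|\le\zeta/3$$
fails with probability at most $2\cdot81^me^{-cNm\zeta^2}$.

Second, each entry of $V_i^\top h'$ has absolute value at most $b/\sqrt m$ with probability at most $b$. By Hoeffding's inequality, there are at most $2bNm$ such entries in total, except with probability $e^{-2b^2Nm}$.

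For $N$ large in terms of $\zeta$, both properties hold at every net point with probability at least $1-Ce^{-m}$.

Now let $h,z_i,\Sigma_i$ be as in the statement, and choose a net point $h'$ within $r$ of $h$. Then $\|z_i-V_i^\top h'\|\le6r=b^{3/2}$, so at most $bm$ coordinates of this difference have size at least $b/\sqrt m$. The matrices $\Sigma_i-\Sigma_i'$ therefore have at most $3bNm$ nonzero entries in total, each in $[-1,1]$. By Cauchy–Schwarz and (C.1),
$$\Big\|\frac1N\sum_i(\Sigma_i-\Sigma_i')V_i^\top\Big\|\le\zeta/3 .$$
Finally, $\|\mu u(h-h')^\top\|\le\zeta/3$. Adding the three errors completes the proof. ∎
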